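# Local excitation-lateral inhibition bounds the lead of delay-induced waves over stationary patterns in one-dimensional fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far propagation delay can lower the linear instability threshold of a field of damped oscillators if only the sign of the interaction kernel is known. The field is one-dimensional, there is one propagation speed, and total excitation exceeds total inhibition. We prove that exactly two sign patterns keep the threshold above a fixed fraction of the stationary one: pure excitation and local excitation-lateral inhibition. For kernels with several roots we find the order of the largest possible effect in terms of the damping, the number of roots and the relative depth of the Fourier transform. An application shows that singular gamma kernels and exponential kernels behave differently at strong damping.

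## 1 Introduction

Nonlocal interactions with a finite propagation speed occur in many extended systems, above all in neural populations [2–5]. Their kernels are commonly classified by sign. Local excitation-lateral inhibition is associated with stationary patterns, and the reverse arrangement with oscillations.

Hutt [1] questioned this rule. He studied damped oscillators with a singular gamma-distributed excitation, counted the roots of the kernel, and expanded the dispersion relation for large speeds. He found waves and concluded that the sign does not fix the type of the instability.

The present work asks what the sign does fix. Let $g_s$ be the stationary threshold, which is independent of the speed, and let $g_c\le g_s$ be the true threshold. How small can $g_c/g_s$ be for a given sign pattern, if the shape of the kernel and the speed are arbitrary?

The closest earlier result we know is due to Atay and Hutt [3]. It guarantees stability at all speeds under a condition on the integral of the modulus of the kernel. Later speed-independent criteria also use norms of the kernel [6, 7]. The criterion of [3] bounds $g_c/g_s$ for pure excitation. For local excitation-lateral inhibition it gives no uniform bound, as an example below shows.

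We answer the question on the line, for one speed and for kernels of positive integral, without expanding in the speed. For local excitation-lateral inhibition, $g_c/g_s$ has a positive lower bound that depends only on the damping $\gamma$. Waves can come first at every damping, but their largest relative lead is of order $\gamma^{-2}$ for large $\gamma$. For every other sign-changing pattern the infimum of $g_c/g_s$ is zero. The proofs use classical devices of Fourier analysis [8]: positive definite test functions, de la Vallée Poussin's trapezoid and Fejér's bounded sine sums.

Section 2 derives these results and the dependence on the number of roots. Section 3 treats the kernels of [1]. A summary follows, and the appendix contains two Fourier estimates.

## 2 The generic model

We consider the model of [1] with equal excitatory and inhibitory speeds and no additional local nonlinearity, as in the examples given there:

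$$
\Big(\frac{\partial^2}{\partial t^2}+\gamma\frac{\partial}{\partial t}+1\Big)V(x,t)=I_0+\int M(x-y)\,S\Big[V\Big(y,t-\frac{|x-y|}{v}\Big)\Big]dy .
$$

Here $\gamma,v>0$, and spatial integrals without limits extend over $\mathbb R$. A *kernel* $M=a_KK-a_LL$ is a real, even, integrable function with $\int M>0$. The last condition is the assumption $a_K>a_L$ of [1].

We say that $M$ has $n$ *roots* if $(0,\infty)$ splits into $n+1$ intervals on which $M$ is alternately $\ge0$ and $\le0$, and on none of which it vanishes almost everywhere. The signs, read outwards, form its *sign pattern*. Thus $(+,-)$ is local excitation-lateral inhibition. The pattern $(-)$ cannot occur.

The control parameter is the slope $g=S'(V_0)>0$ at a constant state. Deviations $e^{\lambda t+ikx}$ obey

$$
T(\lambda):=\lambda^2+\gamma\lambda+1=g\int M(z)e^{-\lambda|z|/v}\cos(kz)\,dz. \tag{1}
$$

Introduce

$$
F(s)=\int M(z)e^{-is|z|}dz=X(s)+iY(s),\qquad m=\max X>0 .
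$$

The even function $X$ is the Fourier transform of $M$, and $Y$ is odd. The stationary threshold is $g_s=1/m$. Let $g_c$ be the least $g>0$ for which (1) has a solution with $\operatorname{Re}\lambda\ge0$ and real $k$, and put

$$
\rho=g_c/g_s\le1 .
$$

This least value exists. Indeed, on $\operatorname{Re}\lambda\ge0$ the function $|T|$ is bounded away from zero and tends to infinity. So solutions with $g\le g_s$ have $g$ bounded away from zero and $\lambda$ bounded. Then $k$ is bounded too, because the Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$. These solutions therefore form a compact set.

By Rouché's theorem a solution with $\operatorname{Re}\lambda>0$ persists when $g$ is lowered slightly. Hence at $g=g_c$ all solutions with $\operatorname{Re}\lambda\ge 0$ have $\lambda=\pm i\omega$, $\omega\ge0$. We call them *critical modes*. We speak of a *wave instability* if all critical modes have $\omega\neq0$ and $k\ne0$.

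For $\lambda=i\omega$ and $s=\omega/v$, Eq. (1) reads exactly

$$
1-\omega^2+i\gamma\omega=g\,G(s,k),\qquad G(s,k)=\tfrac12\big[F(s+k)+F(s-k)\big]. \tag{2}
$$

The results are expressed through the decreasing function

$$
\Phi(t)=\frac{2}{1+\sqrt{1+4t^2}},\qquad t\ge0,
$$

which is the positive solution of $\Phi+t^2\Phi^2=1$. We have $\Phi(t)=1-t^2+O(t^4)$ for small $t$, and $\Phi(t)\sim1/t$ for large $t$.

**Lemma 1.** *(a) If $|Y|\le Cm$ everywhere, then $\rho\ge\Phi(C/\gamma)$ at every speed.*

*(b) If $G(s,k)=x+iy$ with $s>0$ and $y>0$, then*

$$
g_c\le g_*(x+iy):=\frac{2}{x+\sqrt{x^2+4y^2/\gamma^2}}\qquad\text{at the speed } v=\frac{g_*y}{\gamma s}.
$$

*Proof.* (a) For a critical mode, (2) gives $1-\omega^2\le\rho$ and $\gamma\omega\le C\rho$. Hence $1\le\rho+(C/\gamma)^2\rho^2$.

(b) The number $g_*$ is the positive solution of $gx+g^2y^2/\gamma^2=1$. So (2) holds with $g=g_*$ and $\omega=g_*y/\gamma$. ∎

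First let us bound the sine transform $Y$. For general kernels it is not controlled by $\max|X|$, since the Hilbert transform is unbounded in the maximum norm. The sign pattern supplies the missing control.

**Lemma 2.** *(a) If $M$ has the pattern $(+,-)$, then $|Y|\le(3+\pi/2)\,m$.*

*(b) If $M$ has $n\ge1$ roots, then $|Y|\le9n\max|X|$.*

*Proof.* (a) Rescale space so that the root lies at $1$, and put $\theta=\pi/2$. Then $Y(s)=\int M(z)\cos(s|z|+\theta)\,dz$, and

$$
\big|\cos(s|z|+\theta)-\cos((s+\theta)|z|)\big|\le\min\{2,\ \theta\,|1-|z||\}. \tag{3}
$$

The triangle $\eta(z)=(2+\theta-\theta|z|)_+$ is the Fourier transform of a positive measure of mass $2+\theta$. Hence $\int M\eta\le(2+\theta)m$. Moreover, $\eta-2=\max\{\theta(1-|z|),-2\}$ has the sign of $M$, and its modulus is at least the right side of (3). Therefore

$$
Y(s)\le X(s+\theta)+\int M(\eta-2)\le(3+\theta)m-2\int M .
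$$

Since $\int M>0$ and $Y$ is odd, (a) follows. Part (b) is proved in the appendix. ∎

Part (a) does not follow from a bound on $\int|M|$. Following Fejér, take $M(z)=1/(1-|z|)$ for $\varepsilon<|1-|z||<1$, and zero elsewhere. Then

$$
X(k)=4\sin k\int_\varepsilon^1\frac{\sin ku}{u}\,du
$$

is bounded uniformly in $\varepsilon$, while $\int|M|=4\ln(1/\varepsilon)$. A small positive addition in $|z|<1$ gives a kernel with the pattern $(+,-)$. Thus the stability condition $g\int|M|<\min_\omega|T(i\omega)|$ of [3] may cover an arbitrarily small part of the stable range.

Next we construct instabilities and show that they are waves. Let $D_\varepsilon(z)=\varepsilon^{-1}(1-|z|/\varepsilon)_+$. A subscript on $F$, $X$ or $Y$ names the function being transformed.

**Lemma 3.** *Let $N$ be real, even and integrable. Let $a\ge0$ with $a+\int N>0$, and let $\beta\in\mathbb R$. Put $\mu=a+\sup X_N$ and $\zeta=a+F_N(\beta)/2$. Assume $\operatorname{Im}\zeta>0$ and $\mu g_*(\zeta)<1$. Then for small $\varepsilon$ the kernel $M=N+aD_\varepsilon$ has a wave instability at a suitable speed, and as $\varepsilon\to0$*

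$$
\rho\le\mu g_*(\zeta)+o(1),\qquad m\to\mu,\qquad \inf X\ge\min\{0,\,a+\inf X_N\}-o(1).
$$

*Proof.* We have $F(s)=F_N(s)+aF_{D_1}(\varepsilon s)$, where $F_{D_1}(0)=1$ and $0\le X_{D_1}\le1$. So $m\le\mu$, and $m\to\mu$ by pointwise convergence. The bound on $\inf X$ follows by treating $|s|\le\varepsilon^{-1/2}$ and $|s|>\varepsilon^{-1/2}$ separately.

Choose $s-k=\beta$ and $s+k=\varepsilon^{-1/2}$. Then $G(s,k)\to\zeta$. Lemma 1(b) yields a speed of exact order $\varepsilon^{1/2}$ at which $g_c\le g_*(\zeta)+o(1)$. This proves the bound on $\rho$.

Consider any critical mode at this speed. Its frequency is bounded as $\varepsilon\to0$, because $g_c\int|M|$ is bounded. It is also bounded away from zero, because $\omega^2\ge1-\rho$. Hence $\omega/v$ has exact order $\varepsilon^{-1/2}$, and $F(\omega/v)$ tends to the real number $a$. If $k=0$ along a sequence $\varepsilon\to0$, then (2) gives $\gamma\omega=g_cY(\omega/v)\to0$, a contradiction. ∎

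Suitable functions $N$ are built in the appendix.

**Lemma 4.** *Let $c_1,\dots,c_l$ be non-zero with alternating signs. Put $P_0=0$ and $P_j=c_1+\dots+c_j$. There is a sequence of real, even, integrable functions $N$ that vanish for $|z|<1$, have the sign pattern of $(c_1,\dots,c_l)$, and satisfy*

$$
\int N\to P_l,\quad \sup X_N\to\max_{j\ge0}P_j,\quad \inf X_N\to\min_{j\ge0}P_j,\quad F_N(1)\to\frac i2\sum_j|c_j| .
$$

Now let $c_1<0$, $a\ge0$ and $a+P_l>0$, and suppose that

$$
\rho_0:=\big(a+\max_{j\ge0}P_j\big)\;g_*\Big(a+\frac i4\sum_j|c_j|\Big)<1. \tag{4}
$$

Take $N$ far along the sequence, and then apply Lemma 3 with $\beta=1$. For any $\delta>0$ this gives a kernel and a speed with a wave instability and $\rho<\rho_0+\delta$. The pattern is that of $(c_1,\dots,c_l)$, preceded by $+$ if $a>0$.

This leads to the classification. Let $\rho_\sigma(\gamma)$ be the infimum of $\rho$ over all speeds and all kernels with the finite sign pattern $\sigma$.

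**Theorem 1.** *Let $\gamma>0$.*

*(i) For pure excitation, $\rho_{(+)}=\gamma\sqrt{1-\gamma^2/4}$ if $\gamma<\sqrt2$, and $\rho_{(+)}=1$ otherwise.*

*(ii) For local excitation-lateral inhibition,*

$$
\Phi\Big(\frac{3+\pi/2}{\gamma}\Big)\le\rho_{(+,-)}\le\Phi\Big(\frac1{4\gamma}\Big)<1 .
$$

*(iii) For every other pattern, $\rho_\sigma=0$.*

*Parts (ii) and (iii) remain true if the infimum is restricted to wave instabilities.*

*Proof.* (i) The stated value is $\tau=\min_\omega|T(i\omega)|$. Since $|G|\le\int M=m$, Eq. (2) gives $\rho\ge\tau$, which is the bound of [3]. For $\gamma\ge\sqrt2$ this suffices. For $\gamma<\sqrt2$ the minimum is attained at some $\omega>0$, where $T(i\omega)=\tau e^{i\vartheta}$ with $0<\vartheta<\pi$. Take probability densities concentrating at $|z|=1$. Then $m=1$ and $G(2\pi-\vartheta,0)\to e^{i\vartheta}$. Since $g_*(e^{i\vartheta})=\tau$, Lemma 1(b) gives equality.

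(ii) The lower bound follows from Lemmas 1(a) and 2(a). For the upper bound take $a=1$, $l=1$ and $c_1=-c$ with $0<c<1$. Then (4) gives $\rho_0=\Phi(c/(4\gamma))$. Let $c\to1$.

(iii) The pattern begins with $(-,+)$ or with $(+,-,+)$. For small $h>0$ take $a=0$ in the first case and $a=h$ in the second. Put $c_1=-1$, $c_2=1+2h$, and $c_j=(-1)^jh$ for the remaining signs. Then $a+P_l>0$, the first factor in (4) is at most $3h$, and the second is at most $2\gamma$. Let $h\to0$. ∎

For example, at critical damping $\gamma=2$, no kernel with the pattern $(+,-)$ is unstable below $0.35\,g_s$ at any speed.

In the proof of (iii) the Fourier transform has a deep negative part compared with its maximum. Once this depth is limited, the number of roots sets the size of the effect.

**Theorem 2.** *Let $n\ge2$, $B\ge1$ and $\gamma>0$. Every kernel with $n$ roots and $|X|\le Bm$ satisfies*

$$
\rho\ge\Phi\Big(\frac{9nB}{\gamma}\Big)
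$$

*at every speed. For some such kernel and some speed there is a wave instability with*

$$
\rho\le\Phi\Big(\frac{nB}{7\gamma}\Big).
$$

*Proof.* The first bound follows from Lemmas 1(a) and 2(b). For the second take $a=1$, $l=n$ and $c_j=(-1)^jB$, except that $c_n=-1/2$ if $n$ is odd. Then $\max P_j=0$, $\min P_j=-B$, $a+P_n>0$ and $\sum|c_j|\ge2nB/3$. Hence

$$
\rho_0\le\Phi\big(nB/(6\gamma)\big)<\Phi\big(nB/(7\gamma)\big).
$$

By Lemmas 3 and 4 the resulting kernels have $m\to1$ and $\inf X\ge1-B-o(1)$. So eventually $|X|\le Bm$. ∎

In particular, for $n\ge2$, halving the threshold requires $nB\ge\sqrt2\gamma/9$, and it is possible as soon as $nB\ge7\sqrt2\gamma$.

## 3 Application to gamma-distributed interactions

We now take the kernels of [1], in units where the excitatory range and weight equal one:

$$
M=K-a_rL,\qquad K(z)=\frac{|z|^{p-1}e^{-|z|}}{2\Gamma(p)},\qquad L(z)=\frac{e^{-|z|/\xi}}{2\xi},
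$$

with $0<p\le1$, $\xi>0$ and $0<a_r<1$. Then

$$
F(s)=(1+is)^{-p}-\frac{a_r}{1+i\xi s}.
$$

The sign pattern follows from $\ln(K/L)=\text{const}+(p-1)\ln z+(1/\xi-1)z$ for $z>0$. It is $(+,-)$ if $p<1$ and $\xi\ge1$, and also if $p=1$ and $\xi>1$.

If $p<1$ and $\xi<1$, the logarithm is convex and tends to $+\infty$ at both ends. The pattern is then $(+)$ or $(+,-,+)$. The kernel simulated in [1] has $p=0.5$, $\xi=0.7$, $a_r=0.8$ and $M(1)<0$. Its pattern therefore falls under Theorem 1(iii).

Kernels with one root yield waves as well. In fact *every* kernel has a wave instability at some speed once $\gamma$ is small enough. To see this, use Lemma 3 with $a=0$ and $N=M$. Since $Y$ is odd and not identically zero, some $\beta$ has $Y(\beta)>0$, and $g_*(\zeta)\to0$ as $\gamma\to0$.

The simulation in [1] has $\gamma=0.2$. A neural population with a bi-exponential synaptic response has $\gamma\ge2$, and there the singularity of $K$ matters.

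**Theorem 3.** *(a) Let $p=1$ and $\xi>1$. If $\gamma\ge1$, then $\rho=1$ for all $a_r<1$ and all speeds. If $\gamma<1$, then $\rho<1$ at some speed whenever $a_r$ is close enough to $1$.*

*(b) Let $p<1$ and $\xi\ge1$. There are $a_0<1$ and $c>0$, depending only on $p$ and $\xi$, such that for $a_0<a_r<1$ and every $\gamma>0$ we have $\rho\le\Phi(c/\gamma)<1$ at some speed.*

In both parts of the proof we put $b=1/\xi$ and $1/F=R+iJ$, so that

$$
X=\frac{R}{R^2+J^2},\qquad Y=\frac{-J}{R^2+J^2}.
$$

*Proof of (a).* Dividing $M$ by $1-a_rb$ leaves $\rho$ unchanged and gives

$$
F(s)=\frac{\kappa+is}{(1+is)(b+is)},\qquad \kappa=\frac{b(1-a_r)}{1-a_rb}\in(0,b).
$$

With $d=(1-\kappa)(b-\kappa)>0$ we find

$$
R=1+b-\kappa+\frac{d\kappa}{s^2+\kappa^2},\qquad J=s\Big(1-\frac{d}{s^2+\kappa^2}\Big).
$$

Thus $R\ge1$, and $R$ decreases for $s\ge0$. Put $s_0=\sqrt{(d-\kappa^2)_+}$. Then $J<0$ on $(0,s_0)$ and $J(s_0)=0$, while $J$ is positive and increasing beyond $s_0$. Moreover

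$$
|Y|\le\frac1{2R}\le\frac12\le\frac{1+b-\kappa(1-b)}{2(1+b^2)}=X(1)\le m. \tag{5}
$$

We claim that $G(s,k)$ lies, for all $s\ge0$ and all $k$, in the convex set

$$
\mathcal P=\{x+iy:\ x\le m,\ y\le\sqrt{m(m-x)}\}.
$$

Any value of $F$ with non-positive imaginary part lies in $\mathcal P$. For $0<s<s_0$ we have $R(s)\ge R(s_0)=1/X(s_0)\ge1/m$. Hence $X^2+Y^2=X/R\le mX$, and so $Y^2\le m(m-X)$. Therefore $F(s)\in\mathcal P$ for all $s\ge0$.

Now write $G=x+iy=\frac12[F(\alpha)+F(\pm\beta)]$ with $\alpha\ge\beta\ge0$. By convexity only the minus sign with $Y(\beta)<0$ remains. Then $\alpha\ge\beta>s_0$ and $2y=|Y(\beta)|-|Y(\alpha)|$, and we may assume $y>0$.

Beyond $s_0$ the angle $\varphi=\arctan(J/R)$ increases. So $|Y|=\sin(2\varphi)/(2R)$ increases as long as $\varphi\le\pi/4$. Thus $y>0$ forces $\varphi(\alpha)>\pi/4$, that is, $|Y(\alpha)|>X(\alpha)$. With (5) we obtain

$$
2y\le m-X(\alpha)\le2(m-x),\qquad y\le m .
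$$

Hence $y^2\le m(m-x)$, and the claim holds.

If $\rho<1$, a critical mode has $\omega>0$ and $y>0$. Then (2) and the claim give

$$
\gamma^2\omega^2=g_c^2y^2\le\rho\,(\rho-g_cx)\le\rho\,\omega^2<\omega^2 ,
$$

so $\gamma<1$.

Conversely, let $\gamma<1$. In the limit $a_r=1$ we have $R=1+b=1/m$ and $J=s-b/s$. For $0<s<\sqrt b$ this gives $Y>0$ and $Y^2=X(m-X)$. There $g_*(F(s))<1/m$ is equivalent to $X>\gamma^2m$, which holds for $s$ near $\sqrt b$. The strict inequality persists for $a_r$ near $1$, and Lemma 1(b) applies with $k=0$. ∎

*Proof of (b).* First let $a_r=1$. We show that $Y>0$ at every non-negative maximizer of $X$. We have

$$
(1+is)^{-p}=\int_1^\infty\frac{t\,d\nu(t)}{t+is},\qquad d\nu(t)=\frac{\sin\pi p}{\pi}\,\frac{dt}{t(t-1)^p},
$$

where $\nu$ is a probability measure. With $w=b+is$ it follows that

$$
F(s)=\frac{is}{w}H(w),\qquad H(w)=\int_1^\infty\frac{(t-b)\,d\nu(t)}{(t-b)+w}.
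$$

Since $b\le1$, $H$ is a non-zero Stieltjes function. The reciprocal of such a function is a complete Bernstein function [9, Chapters 6 and 7]. This means

$$
\frac1{H(w)}=b_0+b_1w+\int_{(0,\infty)}\frac{w}{w+u}\,d\pi_0(u),
$$

with $b_0,b_1\ge0$ and a positive measure $\pi_0$ that integrates $1/(1+u)$. Here $\pi_0\ne0$, because $F$ is not rational. Multiplying by $w/(is)$ and taking real parts gives

$$
R(s)=b_0+2bb_1+\int_{(0,\infty)}\Big(1-\frac{u^2}{(b+u)^2+s^2}\Big)d\pi_0(u).
$$

Hence $R>0$ and $R'>0$ for $s>0$. In particular $X>0$ there, while $X(0)=0$.

Let $s_1>0$ maximize $X$. If $Y(s_1)=0$, then $X'(s_1)=-R'(s_1)/R(s_1)^2\ne0$, which is impossible. Suppose that $Y(s_1)<0$. Since $Y'(0)=\xi-p>0$, the function $Y$ vanishes at some $s_0\in(0,s_1)$. Then

$$
X(s_0)=1/R(s_0)>1/R(s_1)\ge X(s_1),
$$

which is again impossible. So $Y(s_1)>0$.

The function $F$ vanishes at infinity and depends continuously on $a_r$ in the maximum norm. As $a_r\to1$, the non-negative maximizers of $X$ therefore approach the compact set of those for $a_r=1$. So there are $a_0<1$ and $c>0$ such that for $a_0<a_r<1$ some $s>0$ has $X(s)=m$ and $Y(s)\ge cm$. Lemma 1(b) with $k=0$ gives $\rho\le\Phi(c/\gamma)$. ∎

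In case (b) the first instability is non-stationary at the speed found. The proof does not decide whether it is a wave or a global oscillation. Together with Theorem 1(ii), it shows that $1-\inf_v\rho$ has exact order $\gamma^{-2}$ as $\gamma\to\infty$ for each of these kernels.

## 4 Summary

We have considered one-dimensional fields with one propagation speed and dominant total excitation. There the sign of the kernel decides whether the stationary threshold is a reliable estimate of the true linear threshold. It is reliable, up to a factor depending on the damping, for pure excitation and for local excitation-lateral inhibition, and for no other sign pattern. With $n\ge2$ roots and relative depth $B$, the worst case is governed by the single combination $nB/\gamma$.

Among the gamma kernels with local excitation-lateral inhibition, exponential excitation never lets an oscillation precede the stationary instability if $\gamma\ge1$. Singular excitation with nearly balanced inhibition allows this at every damping.

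The constants in Theorems 1(ii) and 2 have not been optimized, and the kernels used for the upper bounds extend over many length scales. The best constants, and the nonlinear saturation of the waves, are left for future work.

## Appendix: The sine transform of kernels with finitely many roots

*Proof of Lemma 2(b).* Put $A=\max|X|$. For $\phi(z)=\int e^{ikz}d\nu(k)$, let $\|\phi\|$ be the total variation of $\nu$. This norm is invariant under dilations, and

$$
\Big|\int M(z)\phi(z)e^{-isz}dz\Big|\le\|\phi\|A. \tag{6}
$$

Let $\chi=1_{[-3/2,3/2]}*1_{[-1/2,1/2]}$. This trapezoid equals $1$ for $|z|\le1$ and vanishes for $|z|\ge2$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\chi\|\le\sqrt3$.

For $j\in\mathbb Z$ put $\chi_j(z)=\chi(2^{-j}z)$ and $\psi_j=\chi_j-\chi_{j-1}\ge0$. The $\psi_j$ sum to $1$ for $z\ne0$, and $\psi_j>0$ exactly for $2^{j-1}<|z|<2^{j+1}$.

On $z>0$ each $\psi_j$ is a dilate of the tent $f$ with vertices $(1,0)$, $(2,1)$, $(4,0)$. The Carlson–Beurling inequality $\|f\|^2\le\|f\|_2\|f'\|_2$ gives $\|f\|\le(3/2)^{1/4}$. By evenness and (6), each $\psi_j$ contributes at most $2(3/2)^{1/4}A$ to $|F(s)|$.

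Call $j$ *marked* if $(2^{j-1},2^{j+1})$ contains a root. Each root marks one index or two consecutive indices. So at most $2n$ indices are marked. The other indices form two infinite runs and at most $n-1$ finite runs.

Let $\psi$ be the sum of the $\psi_j$ over one run. Then $M\psi$ has one sign, so

$$
\Big|\int M\psi\,e^{-is|z|}dz\Big|\le\Big|\int M\psi\Big|\le\|\psi\|A .
$$

For a finite run, $\psi$ is a difference of two trapezoids and has norm at most $2\sqrt3$. The infinite runs give a trapezoid and one minus a trapezoid, with total norm at most $1+2\sqrt3$. Altogether

$$
|F(s)|\le\big[4(3/2)^{1/4}n+2\sqrt3\,n+1\big]A\le(8n+1)A\le9nA .\qquad∎
$$

*Proof of Lemma 4.* For large $\Lambda$ put

$$
E(z)=\frac{c_j}{2\Lambda|z|}\quad\text{for } e^{(j-1)\Lambda}\le|z|<e^{j\Lambda},\quad j=1,\dots,l,
$$

and $E=0$ elsewhere. The $j$-th block has integral $c_j$. The function

$$
N(z)=E(z)-|E(z)|\sin|z|
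$$

has the sign of $E$ almost everywhere. The integrals

$$
\int_u^w\frac{\sin kz}{z}\,dz,\qquad\int_u^w\frac{\cos kz-1_{\{|k|z<1\}}}{z}\,dz \tag{7}
$$

are bounded uniformly in $0<u<w$ and real $k$. Since $2\sin z\cos kz=\sin((1+k)z)+\sin((1-k)z)$, it follows that

$$
X_N(k)=\int_{|kz|<1}E(z)\,dz+O(1/\Lambda)
$$

uniformly in $k$. The main term equals $P_l$ at $k=0$ and vanishes for $|k|\ge1$. In between it passes monotonically from each $P_j$ to its neighbour. This gives the first three limits, and also $X_N(1)\to0$.

Finally, $E$ vanishes for $|z|<1$, so (7) yields

$$
Y_N(1)=-\int E\sin|z|\,dz+\frac12\int|E|\,(1-\cos2z)\,dz=\frac12\sum_j|c_j|+O(1/\Lambda).\qquad∎
$$
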